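\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\title{The exact power law and the last letter of a word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Letters $\omega_1,\ldots,\omega_n$ and a stop symbol $\omega_0$ are typed independently with positive probabilities $p_1,\ldots,p_n,p_0$. Let $p(r)$ be the probability of the $r$th most probable word, and define $\gamma$ by $\sum_{i=1}^n p_i^\gamma=1$. It is known that if some ratio $\log p_i/\log p_j$, $1\le i,j\le n$, is irrational, then $p(r)\sim p_0(Hr)^{-1/\gamma}$, where $H$ is the entropy of $(p_1^\gamma,\ldots,p_n^\gamma)$. We give a short self-contained proof of this theorem. Rearranging a word does not change its probability, so the share of words at the top of the list whose last letter is $\omega_i$ is an average of letter frequencies. A fourth-moment bound shows that this share tends to $p_i^\gamma$, and monotonicity together with one integration gives the theorem. The proof uses no renewal or Tauberian theorem, no Stirling formula, and no equidistribution.
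\end{abstract}

{\it Key words:} Power law, Monkey model, Entropy, Letter frequencies, Regular variation.

\section{Introduction. Statement of the main theorem}

Zipf's law says that the frequency of a word in a text decays roughly as a power of its rank. Miller~\cite{miller} pointed out that a monkey striking equiprobable letters and a space bar already produces such a law. His monkey gives only the order of decay, because all words of one length are tied. With unequal letter probabilities the law typically becomes an asymptotic equality.

In the general model, symbols $\omega_0,\omega_1,\ldots,\omega_n$ have positive probabilities $p_0,p_1,\ldots,p_n$ with sum~1. A word is a finite, possibly empty, string of letters $\omega_{i_1}\ldots\omega_{i_m}$, $1\le i_k\le n$. It is followed by the stop symbol $\omega_0$, which we do not count as a letter, and so has probability $p_0p_{i_1}\cdots p_{i_m}$. List all words by non-increasing probability, breaking ties arbitrarily, and write $p(r)$ for the probability in position~$r$. For $n\ge2$ the sum $\sum_{i=1}^n p_i^s$ decreases strictly from $n$ to $1-p_0$ as $s$ runs from 0 to~1, so it equals 1 at a single point $s=\gamma$.

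An elementary proof that $p(r)$ has order $r^{-1/\gamma}$ is given in~\cite{BL12}. Our subject is the following sharper statement, the main theorem of Bochkarev and Lerner~\cite{BL16}.

\begin{mytheorem}[main]
\label{th:main}
Suppose that $\log p_i/\log p_j$ is irrational for some $i,j\in\{1,\ldots,n\}$, and let $\gamma$ satisfy $\sum_{i=1}^n p_i^\gamma=1$. Then
\[
\lim_{r\to\infty}\frac{(p(r)/p_0)^{-\gamma}}{r}=H,\qquad\mbox{where }
H=-\gamma\sum_{i=1}^n p_i^\gamma\ln p_i .
\]
\end{mytheorem}

We know of three kinds of proof. The first estimates a sum of multinomial coefficients directly. In~\cite{BL16} this takes the Stirling formula, a multivariate Gaussian integral, a determinant evaluation and well-distributed sequences. Pippenger~\cite{pippenger} had earlier treated the corresponding two-term recurrence by elementary estimates.

The second kind uses complex analysis. Fredman and Knuth~\cite{FK} applied the Wiener--Ikehara theorem to the two-term recurrence. For the monkey model itself, Conrad and Mitzenmacher~\cite{CM} present an argument of Montgomery that gives the exact asymptotics.

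The third kind recognizes equation~(\ref{eq:rec}) below as a renewal equation and quotes the key renewal theorem~\cite[Chapter~XI]{feller}; see~\cite{janson} for this method in problems on strings. The deduction takes a few lines, but the difficulty then lies in the quoted theorem. Feller's proof of it bounds the renewal measure, extracts a limit of its translates by compactness, and identifies the limit by smoothing and the Choquet--Deny theorem. Lindvall's proof~\cite{lindvall} uses a coupling and the Hewitt--Savage law.

The proof below needs none of these steps, and not even an upper bound on the growth of the number of words. It compares the list of the most probable words with its own part ending in a given letter, and estimates the ratio by one application of convexity. The only outside facts used are the convexity of $x^4$, dominated convergence, and the density of a non-cyclic subgroup of~$\mathbb{R}$.

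Several ingredients have a history. The normalization, the counting function and its recurrence are those of~\cite{BL12,BL16}. Reading the constant off a summed or integrated renewal equation, as we do with Lemma~\ref{lem:id}, is a standard device~\cite{EFP,feller}. The assertion of Lemma~\ref{lem:last} is essentially the equidistribution theorem for interval splitting of Kakutani~\cite{kakutani}, extended to $n$ parts by Vol\v{c}i\v{c}~\cite{volcic}; the proofs in~\cite{kakutani,AF} use ergodic and measure theory. Exploiting permutation symmetry is familiar from the Hewitt--Savage law~\cite{HS}, and the fourth-moment bound is the one in Cantelli's proof of the strong law of large numbers. Lemma~\ref{lem:reg} is a standard argument on monotone regularly varying functions~\cite[Chapter~1]{BGT}. What we have not seen elsewhere is the counting proof of Lemma~\ref{lem:last} and its use in place of the renewal theorem. All three lemmas are proved here in full.

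The paper is arranged as follows. Section~2 reduces the main theorem to counting words. Section~3 proves two properties of the counting function that hold without the irrationality assumption. Section~4 brings in this assumption and finishes the proof. The conclusion treats the rational case and comments on Markov dependence.

\section{Reduction of the main theorem to counting words}

Let $n\ge2$ and put $\pi_i=p_i^\gamma$, $i=1,\ldots,n$. Then
\[
0<\pi_i<1,\qquad \sum_{i=1}^n\pi_i=1,\qquad H=\sum_{i=1}^n\pi_i\ln\frac1{\pi_i},\qquad
\frac{\ln\pi_i}{\ln\pi_j}=\frac{\log p_i}{\log p_j}.
\]
Give the word $w=\omega_{i_1}\ldots\omega_{i_m}$ the \textit{weight} $P(w)=\pi_{i_1}\cdots\pi_{i_m}$; the empty word has weight~1. The probability of $w$ is $p_0P(w)^{1/\gamma}$, so our list is also sorted by weight. For $q>0$ let
\[
W(q)=\{w:\ P(w)\ge q\},\qquad Q(q)=|W(q)|.
\]
Since $\max_i\pi_i<1$, each set $W(q)$ is finite. The function $Q$ is non-increasing, is positive on $(0,1]$, and vanishes on $(1,\infty)$.

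\begin{mytheorem}[the counting statement]
\label{th:count}
If some ratio $\ln\pi_i/\ln\pi_j$ is irrational, then $qQ(q)\to1/H$ as $q\to0$.
\end{mytheorem}

This implies Theorem~\ref{th:main}. Indeed, the $r$th word has weight $q_r=(p(r)/p_0)^\gamma$, and $q_r\to0$ because the sets $W(q)$ are finite. For every $t>1$ we have $Q(tq_r)<r\le Q(q_r)$. Multiplying by $q_r$ and using Theorem~\ref{th:count}, we get
\[
\frac1{tH}\le\liminf_{r\to\infty}rq_r\le\limsup_{r\to\infty}rq_r\le\frac1H .
\]
Letting $t\to1$ gives $1/(rq_r)\to H$, which is Theorem~\ref{th:main}.

\section{Sorting words by the last letter}

Deleting the last letter is a bijection from the words of $W(q)$ that end in $\omega_i$ onto $W(q/\pi_i)$. Hence
\begin{equation}
\label{eq:last}
\mbox{exactly $Q(q/\pi_i)$ words of $W(q)$ end in $\omega_i$.}
\end{equation}
Both lemmas of this section start from this observation.

\subsection{An integral identity}

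\begin{mylemma}
\label{lem:id}
For $0<q<1$,
\begin{equation}
\label{eq:id}
\frac{1-q}{qQ(q)}=\sum_{i=1}^n\pi_i\int_1^{1/\pi_i}\frac{Q(tq)}{Q(q)}\,dt\ \le\ n-1 .
\end{equation}
\end{mylemma}
{\bf Proof.}\
Every word except the empty one has a last letter, so by~(\ref{eq:last})
\begin{equation}
\label{eq:rec}
Q(u)=1+\sum_{i=1}^nQ(u/\pi_i),\qquad 0<u\le1 .
\end{equation}
Integrate over $q\le u\le1$. Since $Q$ vanishes on $(1,\infty)$, the result is
\[
\int_q^\infty Q(u)\,du=1-q+\sum_{i=1}^n\pi_i\int_{q/\pi_i}^\infty Q(u)\,du .
\]
As $\sum_i\pi_i=1$, this says that $1-q=\sum_i\pi_i\int_q^{q/\pi_i}Q(u)\,du$. Substitute $u=tq$ and divide by $qQ(q)$ to obtain the equality in~(\ref{eq:id}). The inequality holds because the integrands are at most 1 and $\sum_i\pi_i(1/\pi_i-1)=n-1$.
\quad$\square$

\subsection{The share of words with a given last letter}

\begin{mylemma}
\label{lem:last}
For each $i\in\{1,\ldots,n\}$ we have $Q(q/\pi_i)/Q(q)\to\pi_i$ as $q\to0$.
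\end{mylemma}
{\bf Proof.}\
Let $\nu(w)$ be the number of letters $\omega_i$ in $w$ divided by the length of~$w$; for the empty word put $\nu(w)=0$. The set $W(q)$ is closed under rearranging the letters of a word. Therefore, among its words of length $m\ge1$, the number with $\omega_i$ in position $k$ is the same for all $k=1,\ldots,m$. In particular, the number for $k=m$ equals the average over $k$, which is the sum of $\nu(w)$ over the words of length $m$ in $W(q)$. Summing over $m$ and using~(\ref{eq:last}), we get
\begin{equation}
\label{eq:sym}
Q(q/\pi_i)=\sum_{w\in W(q)}\nu(w).
\end{equation}

On the set of all words of length $m\ge1$, the weight $P$ is the distribution of $m$ independent letters. There $\nu-\pi_i=(\xi_1+\cdots+\xi_m)/m$, where $\xi_k$ equals $1-\pi_i$ if the $k$th letter is $\omega_i$ and $-\pi_i$ otherwise. The $\xi_k$ are independent, have mean zero and satisfy $|\xi_k|\le1$. So $\mathbb{E}\,\xi_a\xi_b\xi_c\xi_d$ is at most~1, and it vanishes unless $a,b,c,d$ can be split into two pairs of equal indices. There are at most $3m^2$ such quadruples, whence $\mathbb{E}(\nu-\pi_i)^4\le3/m^2$. Adding over all lengths gives
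\begin{equation}
\label{eq:four}
\sum_wP(w)\,(\nu(w)-\pi_i)^4\le1+\sum_{m\ge1}\frac3{m^2}<\infty .
\end{equation}

Now use~(\ref{eq:sym}) and the convexity of $x^4$, and then the bound $1/Q(q)\le(n-1)q/(1-q)$ from Lemma~\ref{lem:id}:
\begin{align*}
\left(\frac{Q(q/\pi_i)}{Q(q)}-\pi_i\right)^4
&\le\frac1{Q(q)}\sum_{w\in W(q)}(\nu(w)-\pi_i)^4\\
&\le\frac{n-1}{1-q}\sum_w\min\{q,P(w)\}\,(\nu(w)-\pi_i)^4 .
\end{align*}
Each term of the last series tends to 0 as $q\to0$ and is at most the corresponding term of~(\ref{eq:four}). By dominated convergence the sum tends to~0.
\quad$\square$

\section{The use of irrationality and the end of the proof}

\begin{mylemma}
\label{lem:reg}
If some ratio $\ln\pi_i/\ln\pi_j$ is irrational, then for every $t>0$
\begin{equation}
\label{eq:reg}
\lim_{q\to0}\frac{Q(tq)}{Q(q)}=\frac1t .
\end{equation}
\end{mylemma}
{\bf Proof.}\
Let $G$ be the set of $t>0$ for which~(\ref{eq:reg}) holds. By Lemma~\ref{lem:last} it contains every $1/\pi_i$. It is a multiplicative group: if $s,t\in G$ and $u=q/t$, then
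\[
\frac{Q(sq/t)}{Q(q)}=\frac{Q(su)/Q(u)}{Q(tu)/Q(u)}\to\frac ts\qquad\mbox{as } q\to0,
\]
so $s/t\in G$. The additive group $\ln G$ contains two numbers with irrational ratio. Hence it is not cyclic, and so it is dense in~$\mathbb{R}$.

Given any $t>0$, take $s,s'\in G$ with $s<t<s'$. Since $Q(s'q)\le Q(tq)\le Q(sq)$, the lower and upper limits of $Q(tq)/Q(q)$ lie in $[1/s',1/s]$. By density we can let $s$ and $s'$ tend to~$t$.
\quad$\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:count}.}\
Let $q\to0$ in~(\ref{eq:id}). The integrands lie in $[0,1]$ and tend to $1/t$ by Lemma~\ref{lem:reg}. By dominated convergence,
\[
\lim_{q\to0}\frac1{qQ(q)}=\sum_{i=1}^n\pi_i\int_1^{1/\pi_i}\frac{dt}t=\sum_{i=1}^n\pi_i\ln\frac1{\pi_i}=H .
\]
This proves Theorem~\ref{th:count}, and with it Theorem~\ref{th:main}.
\quad$\square$

\section{Conclusion}

The exact power law has been derived from one property of the list: among the most probable words, the share ending in $\omega_i$ tends to $p_i^\gamma$. Irrationality served only to make the group $G$ dense.

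The same argument recovers the known behavior in the rational case (cf.~\cite{CM}). Suppose that $n\ge2$ and that the numbers $\ln\pi_i$ generate the group $h\mathbb{Z}$, $h>0$. Then every weight is an integer power of $e^h$, and $G$ contains all such powers. Let $q=e^{-kh}$ with integer $k\to\infty$. For $e^{(j-1)h}<t\le e^{jh}$ we have $Q(tq)=Q(e^{jh}q)$, so the integrand in~(\ref{eq:id}) tends to $e^{-jh}$ and its integral over this interval tends to $1-e^{-h}$. The range $(1,1/\pi_i]$ consists of $h^{-1}\ln(1/\pi_i)$ such intervals. Therefore
\[
Q(e^{-kh})\sim Ce^{kh},\qquad C=\frac h{(1-e^{-h})H}.
\]
Consequently $rq_r$ tends to $C$ along the ranks $r=Q(e^{-kh})$ and to $Ce^{-h}$ along the ranks $r=Q(e^{-kh})+1$. Thus the limit in Theorem~\ref{th:main} does not exist in this case, as noted in~\cite{BL16}.

Our argument gives no rate of convergence in Theorem~\ref{th:main}. Nor does it cover the Markov-dependent letters discussed in~\cite{BL16}, since identity~(\ref{eq:sym}) needs weights that are unchanged by rearrangement. The corresponding count of paths, in a strongly connected weighted graph with two closed paths of incommensurable lengths, is obtained in~\cite{KSS} from the Wiener--Ikehara theorem. Permuting the loops of a path at a fixed vertex does preserve its weight, and it is natural to ask whether this symmetry gives an equally short proof there.

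\end{document}
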